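# Schemata, Rankings and Hidden Factorizations in Evolutionary Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimization of decomposable discrete functions when the decomposition is unknown and search points can only be compared. First the factorization of a distribution is replaced by an *ordinal factorization*, which is a property of the ranking alone. It covers additively decomposed functions with arbitrary real values, nested monotone compositions, and hierarchical functions. Then a recombination operator, *DX*, is introduced. With $O(n\log n)$ comparisons it produces an offspring which is at least as good as both parents on every building block, although the blocks are hidden. From DX we derive a deterministic genetic algorithm, *ESA*, which keeps one point for each schema of order at most $w$. ESA optimizes every function with an ordinal factorization of order $w$ within $n$ generations and $O(n^{w+2}\log n)$ comparisons. In particular, comparisons suffice to optimize all functions of bounded treewidth and unknown structure in polynomial time. For the ordinal class $\Omega(n^w)$ evaluations are necessary, even if function values are available. On the same class, sampling from the selected distribution needs exponential effort.

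**Keywords**

schemata, building blocks, additively decomposed functions, running intersection property, linkage learning, comparison based search, genetic algorithm

## 1. Introduction

A genetic algorithm with truncation or tournament selection makes no use of fitness values. It learns about the fitness function only through questions of the form

$$f(x)\ge f(y)\;? \tag{1}$$

Here $x$ and $y$ are strings indexed by $V=\{1,\dots,n\}$ over an alphabet of $q\ge 2$ symbols, and $f$ is a real function to be maximized. A *schema* $H$ is the set of all strings with prescribed values on some set of variables. The size of this fixed set is the *order* of $H$. The oldest explanation of genetic algorithms is that they combine good instances of schemata of low order (Holland 1992).

Mühlenbein, Mahnig and Ochoa Rodriguez (1999) asked which schemata are really needed. Let $f$ be a sum of terms defined on sets $s_1,\dots,s_l$ with the running intersection property. They proved that the Boltzmann distribution of $f$ factorizes as

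$$p(x)=\prod_{i=1}^l p(x_{b_i}\mid x_{c_i}), \tag{2}$$

where $b_i$ is the new part of $s_i$ and $c_i$ its overlap with the earlier sets. Their Factorized Distribution Algorithm FDA generates search points from this product.

The theorem leaves three gaps. FDA must be given the sets $s_i$. The convergence proof needs exact marginals, hence an infinite population. And Equation 2 concerns Boltzmann selection, whereas FDA is normally run with truncation selection, which only ranks. This leads to the following question: *Is there a polynomial set of schemata, and a way to recombine their members, which finds the optimum of every function with a small factorization when the factorization is hidden and only comparisons are available?*

We show that the answer is yes. The schemata are those whose order is at most the size $w$ of the largest set $s_i$, and one point per schema is enough. The cost does not depend on the function values, and the algorithm never has to identify the factorization. Additivity turns out to be irrelevant. The result holds for a much larger class defined by the ranking, and for this class the number of schemata is also a lower bound, up to a factor depending only on $w$.

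Section 2 discusses earlier work and the obstacles to detecting the structure. Ordinal factorizations are defined in Section 3. In Section 4 the recombination theorem is proven. The algorithm and its convergence theorem follow in Section 5. Section 6 contains the lower bounds.

## 2. Additively Decomposed Functions and Their Rankings

An *additively decomposed function* (ADF) is a sum of terms, each depending on a subset of the variables. Its *interaction graph* joins two variables if they occur in a common term. Bounded treewidth of this graph does not make local search efficient. Already for pathwidth three, all ascents from a given point can be exponentially long (Kaznatcheev & Volgering 2026).

The methods closest to ours fall into five groups:

- Optimization with a given factorization
- Detection of the structure from function values
- Detection of dependencies from comparisons
- Partition crossover
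- Inference from comparisons

If the factorization is given, nonserial dynamic programming finds the optimum (Bertelè & Brioschi 1972). It is easily carried out with comparisons. Zhang (2004) proved convergence of FDA with truncation selection for a class of ADFs, with a given factorization and an infinite population.

If function values are available, an ADF with small terms can be reconstructed by probing (Heckendorn & Wright 2004). Wright and Pulavarty (2005) combined this with Equation 2. Such methods test whether differences of values cancel. They cannot be run on ranks, and an unknown increasing transformation of $f$ defeats them.

The non-monotonicity test of Munetomo and Goldberg (1999) needs only ranks. It links two variables if changing one alters the preferred value of the other. Recursive and directed versions are in use (Komarnicki et al. 2023, Przewozniczek et al. 2025). Yu, Chang and Chen (2025) define linkage through constrained optima and prove decomposition and learning theorems when its degree is bounded. In a strongly coupled chain this degree is unbounded, because one variable changes the constrained optimum of all the others.

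Partition crossover (Tinós et al. 2015) and its extension by dynamic programming (Chicano et al. 2022) recombine two parents along a given interaction graph. Przewozniczek et al. (2022) run partition crossover on a graph found empirically.

Cohen-Addad et al. (2025), building on Kane et al. (2017), maximize an unknown linear function over any subset of $\{0,1\}^d$ with $\tilde O(d^2)$ comparisons. An ADF with terms of bounded size is linear in polynomially many monomials, so polynomially many comparisons suffice for it. But their general method works through the whole search space and takes exponential time. Their polynomial time algorithms concern known structures such as paths, matroids and cuts.

We know of no earlier polynomial time bound for ADFs of bounded treewidth with unknown structure and comparisons only.

### 2.1. Obstacles to Detecting the Structure

The natural plan is to detect the graph first and to optimize afterwards. The ranking, however, does not determine the graph. A small perturbation of an injective function preserves the ranking and can make the graph complete. The graph defined by the non-monotonicity test is no substitute.

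**Example:** For binary variables let

$$f(x)=-3[x_1\ne x_2]-3[x_3\ne x_4]+g(x_2,x_3),$$

where $g(0,0)=1$, $g(1,1)=2$ and $g=0$ otherwise. In every context $x_1$ and $x_2$ prefer to equal each other, and so do $x_3$ and $x_4$. The test therefore finds the two components $\{1,2\}$ and $\{3,4\}$. The point $0000$ cannot be improved within either component, but the optimum is $1111$. The missing edge becomes visible only when a whole group of variables is changed. These groups can be made arbitrarily large.

Even the graph of the test is hard to compute. For integers $a_i$ and $b$ consider

$$f(x,y,z)=y\Big(4\sum_i a_ix_i-4b-1+2z\Big).$$

The interaction graph is a star. The preferred value of $y$ depends on $z$ in some context exactly if a subset of the $a_i$ sums to $b$. Deciding this is NP-complete.

## 3. Ordinal Factorizations

We write $x_D$ for the restriction of $x$ to $D\subseteq V$. The string obtained from $u$ by overwriting $D$ with $x_D$ is written $u[x_D]$.

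**Definition:** *Let $D$ be disjoint from the fixed set of the schema $H$. Then $D$ is autonomous in $H$ if for all $x,y\in H$ the truth of*

$$f(u[x_D])\ge f(u[y_D]) \tag{3}$$

*is the same for all $u\in H$. If (3) holds we write $x\succeq_D y$.*

The relation $\succeq_D$ is a total preorder on $H$ which depends only on the values in $D$. In decision theory this property is called conditional preferential independence (Keeney & Raiffa 1976, Bacchus & Grove 1995). It is one-sided: the ranking of the other variables may depend on $D$. Autonomous sets will be our building blocks.

Given sets $s_1,\dots,s_l\subseteq V$, put

$$d_i=\bigcup_{j\le i}s_j,\qquad b_i=s_i\setminus d_{i-1},\qquad c_i=s_i\cap d_{i-1},\qquad d_0=\emptyset. \tag{4}$$

A *running intersection sequence* consists of such sets, with all $b_i\neq\emptyset$ and $d_l=V$, and of a *parent* $\pi(i)<i$ for each $i\ge2$ such that $c_i\subseteq s_{\pi(i)}$. These are the assumptions behind Equation 2.

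The parents define a tree with root 1. Each node counts as its own descendant and ancestor. Let

$$e_i=\bigcup_{j\text{ descendant of }i} b_j. \tag{5}$$

The *order* of the sequence is $\max_i|s_i|$. Its *height* $h$ is the largest number of nodes on a path from the root to a leaf. The $b_i$ partition $V$, so $e_1=V$ and $h\le l\le n$.

**Lemma 1:** *If $j$ is a descendant of $i$, then $s_j\subseteq e_i\cup c_i$. Otherwise $s_j\cap e_i=\emptyset$.*

**Proof:** We have $s_j\subseteq b_j\cup s_{\pi(j)}$ for $j\ge2$. Iterating from a descendant $j$ up to $i$, and using $s_i=b_i\cup c_i$, gives the first claim. Iterating up to the root shows that $s_j$ is covered by the sets $b_m$ of the ancestors $m$ of $j$. If $j$ is not a descendant of $i$, none of these $m$ is. □

In particular $c_i\cap e_i=\emptyset$.

**Definition:** *A running intersection sequence is an ordinal factorization of $f$ if there is a global optimum $x^*$ such that each $e_i$ is autonomous in the schema*

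$$H_i=\{x: x_{c_i}=x^*_{c_i}\}. \tag{6}$$

The condition concerns only schemata which contain $x^*$, and it is trivial for the root. It is invariant under strictly increasing transformations of $f$.

### 3.1. Additive and Nested Functions

**Proposition 1:** *Let a running intersection sequence be given. For a node $i$ with children $j_1,\dots,j_m$ define recursively*

$$F_i(x)=g_i\big(x_{s_i},F_{j_1}(x),\dots,F_{j_m}(x)\big), \tag{7}$$

*where $g_i$ is strictly increasing in each of its last $m$ arguments. Then the sequence is an ordinal factorization of $f=F_1$.*

**Proof:** By Lemma 1, $F_i$ depends only on $e_i\cup c_i$, and $e_i$ influences $f$ only through $F_i$. If the variables outside $e_i$ are fixed, $f$ is therefore a strictly increasing function of $F_i$. So in every schema with fixed set $c_i$, the assignments of $e_i$ are ranked by $F_i$, whatever the context. □

Equation 7 is the monotonicity condition of dynamic programming (Mitten 1964). It allows sums, products of positive factors, and a different nonlinear distortion at each node. In such a function all variables may interact.

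Now let $f$ be an ADF whose interaction graph has treewidth $k$. Take a rooted tree decomposition with nonempty bags of size at most $k+1$. Merge every bag contained in its parent into the parent, and list parents before children. This is a running intersection sequence. The variables of a term form a clique, so they lie in one bag. Assign each term to such a bag, and let $g_i$ be the sum of the terms assigned to $i$ and of the values $F_j$ of its children. Thus *every ADF of treewidth $k$ has an ordinal factorization of order at most $k+1$.*

Strictness cannot be dropped. The needle function $\prod_v[x_v=x_v^*]$ is a weakly increasing composition of order one.

### 3.2. Hierarchical Functions

Let the variables be binary and let them be the leaves of an ordered tree. Every inner node has between 2 and $w$ children. A node is *uniform* if all leaves below it have the same value, which is then the value of the node. An inner node $a$ contributes $g_a(u)\ge0$ if all its children are uniform and have values $u=(u_1,u_2,\dots)$. Otherwise it contributes 0. The function $f$ is the sum of the contributions.

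**Proposition 2:** *Suppose that each $g_a$ is maximal at $(1,\dots,1)$, and at no other $u$ with $u_1=1$. Then $f$ has an ordinal factorization of order at most $w$, whose height is at most the depth of the tree.*

**Proof:** The string $x^*=(1,\dots,1)$ maximizes every contribution. Let $L(a)$ be the set of leaves below $a$ and $r(a)$ the first of them. For an inner node $a$ let $s_a$ consist of the leaves $r(a')$, where $a'$ runs through the children of $a$. Listing parents before children gives a running intersection sequence. For $a$ other than the root,

$$c_a=\{r(a)\},\qquad e_a=L(a)\setminus\{r(a)\}.$$

Let $F_a$ be the sum of the contributions in the subtree of $a$. The proper ancestors of $a$ contribute nothing unless $a$ is uniform. Hence in the schema $x_{r(a)}=1$

$$f(x)=F_a(x)+\lambda\,[x_{L(a)}=(1,\dots,1)]+\mu,$$

where $\lambda\ge0$ and $\mu$ depend only on variables outside $L(a)$. In this schema the assignment of ones is the unique maximizer of $F_a$, because every other assignment of $L(a)$ lowers the contribution of $a$ itself. So the ranking of $e_a$ is that of $F_a$ in every context. □

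This covers the hierarchical if-and-only-if function (Watson et al. 1998) with $w=2$. It also covers hierarchical traps (Pelikan & Goldberg 2001) whose deceptive peaks do not exceed their optima. The contribution of the root depends on all $n$ variables. Such functions have been treated by algorithms designed for hierarchies (de Jong et al. 2005). Here they fall under the same theorem as overlapping ADFs.

## 4. Recombination without Disruption

Optimal mixing (Thierens & Bosman 2011) copies a set of variables from one parent to the other and keeps the result if the fitness does not fall. This may damage a building block if the set lies partly inside and partly outside the block. The following operator, the *dominant crossover* **DX**, copies only sets for which this cannot happen.

DX finds dependencies by bisection, an idea used for linkage detection by Streeter (2004) and Komarnicki et al. (2023). It arranges them on a stack, as in the strong component algorithm of Gabow (2000).

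The operator modifies working copies $x,y$ of the parents. Let $\Delta$ be the set of positions at which the copies currently differ. The stack $B_1,\dots,B_m$ consists of disjoint nonempty subsets of $\Delta$, with $B_m$ on top. It is empty at the start.

**DX$(x,y)$**

- **STEP 1:** If $\Delta=\emptyset$, return $x$. If the stack is empty, push $\{v\}$ for some $v\in\Delta$.
- **STEP 2:** [Copying] Let $B=B_m$. If $f(x[y_B])\ge f(x)$, set $x\Leftarrow x[y_B]$, pop $B$ and go to STEP 1. Otherwise, if $f(y[x_B])\ge f(y)$, set $y\Leftarrow y[x_B]$, pop $B$ and go to STEP 1.
- **STEP 3:** [Bisection] Let $\Delta\setminus B=\{v_1,\dots,v_r\}$. Let $u^j$ be $x$ with the positions $v_1,\dots,v_j$ taken from $y$. Denote by $P(j)$ the statement $f(u^j[y_B])\ge f(u^j)$. Find by bisection an index $j$ such that $P(j-1)$ is false and $P(j)$ is true. Set $v=v_j$.
- **STEP 4:** If $v$ lies in a set $B_i$ of the stack, replace $B_i,\dots,B_m$ by their union. Otherwise push $\{v\}$. Go to STEP 2.

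STEP 3 is well defined. Since the first test of STEP 2 failed, $P(0)$ is false. We have $u^r=y[x_B]$ and $u^r[y_B]=y$. Since the second test failed, $P(r)$ is true. Bisection keeps a false left end and a true right end, so $P$ need not be monotone.

THEOREM 1 (RECOMBINATION THEOREM) *Let $f$ be arbitrary and let the parents $x^0,y^0$ differ in $d\ge1$ positions. Then DX stops after at most $2d(2+\lceil\log_2 d\rceil)$ comparisons. Every symbol of the offspring $z$ comes from one of the parents. For every schema $H$ containing both parents and every set $D$ autonomous in $H$,*

$$z\succeq_D x^0\qquad\text{and}\qquad z\succeq_D y^0. \tag{8}$$

**Proof:** A pushed variable stays on the stack until it is copied, and then it leaves $\Delta$ for good. So there are at most $d$ pushes. Every pop shortens the stack. So does every union, because $v\notin B_m$. Hence there are at most $d$ pops and unions together. Each execution of STEP 2 leads to a pop, a union or a push, after at most $2+\lceil\log_2d\rceil$ comparisons. This proves the bound.

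All strings formed by DX take each symbol from a parent. Therefore they lie in $H$. We show that three statements hold throughout the run.

- (a) Each $B_i$ is contained in $D$ or disjoint from $D$.
- (b) If $B_i\subseteq D$ and $i<m$, then $B_{i+1}\subseteq D$.
- (c) $x\succeq_D x^0$ and $y\succeq_D y^0$.

They hold at the start. Pushing a singleton onto the empty stack preserves them.

Consider a copy in STEP 2. If $B$ is disjoint from $D$, no value in $D$ changes. Otherwise $B\subseteq D$ by (a). Then the modified string changes only inside $D$, and its fitness does not fall. By autonomy the new string is at least as good as the old one under $\succeq_D$. So (c) is preserved. Popping preserves (a) and (b).

For STEP 3 we claim

$$B_m\subseteq D\ \Longrightarrow\ v\in D. \tag{9}$$

Suppose that $B=B_m\subseteq D$ and $v\notin D$. Then $u^{j-1}$ and $u^j$ agree on $D$. So do $u^{j-1}[y_B]$ and $u^j[y_B]$. Thus $P(j-1)$ and $P(j)$ compare the same two assignments of $D$, in two contexts from $H$. By autonomy they have the same truth value, a contradiction.

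If STEP 4 pushes $\{v\}$, then (a) is trivial and (b) follows from (9). If it forms a union, there are two cases.

First let $B_m\subseteq D$. Then $v\in D$ by (9), so $B_i\subseteq D$ by (a). By (b), all of $B_i,\dots,B_m$ lie in $D$, and so does their union.

Now let $B_m$ be disjoint from $D$. By (a) and (b) every set on the stack is disjoint from $D$, and so is the union. In both cases (a) and (b) are preserved.

At the end $x=y=z$, and (c) gives Equation 8. □

DX is given neither $H$ nor $D$. One offspring satisfies Equation 8 for all pairs $(H,D)$ at once, and there may be exponentially many. In this sense Theorem 1 is a schema theorem without a disruption term.

**Remark:** For an ADF, DX does at least as well as partition crossover. Restrict the interaction graph to the positions where the parents differ. Each component is autonomous in the smallest schema containing both parents. Take any string which inherits each component from one parent, and overwrite the components one at a time by those of $z$. The fitness never falls. So $z$ is at least as good as all these strings.

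### 4.1. Optimal Substrings Are Not Enough

A building block is often described as a substring which is best in every context. Autonomy asks for more, since the whole ranking of the substrings must be independent of the context. The weaker notion admits no recombination theorem.

For a binary string and a set $R\subseteq V$, let $\alpha$ be the number of ones in $R$ and $\beta$ the number of ones outside $R$.

**Proposition 3:** *Let $n$ be even. There are functions $f_R$, indexed by the sets $R$ of size $n/2$, such that in every context the zeros are the unique best assignment of $R$ and the ones are the unique best assignment of $V\setminus R$. For random $R$, any algorithm with $T$ evaluations outputs the optimum with probability at most $2(T+1)2^{-n/4}$.*

Thus the known parents $0\dots0$ and $1\dots1$ each carry one perfect half, and yet they cannot be recombined efficiently.

**Proof:** Let

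$$f_R=\begin{cases} n+\beta & \text{if }\alpha=0,\ \beta\ge n/4,\\ 3n/2-\alpha &\text{if }\beta=n/2,\ \alpha\le n/4,\\ |\alpha+\beta-n/2| &\text{otherwise.}\end{cases}$$

The first two cases agree where both apply. For $\beta<n/4$, only the third case occurs, and $\alpha=0$ is its unique maximizer. For $n/4\le\beta<n/2$, the choice $\alpha=0$ gives more than $n$ and every other choice at most $n/2$. For $\beta=n/2$, only $\alpha=0$ gives the maximum $3n/2$. The claim for $V\setminus R$ is symmetric.

A fixed string falls under the first case only if it has at least $n/4$ ones and $R$ avoids them all. This has probability at most $2^{-n/4}$. The same bound holds for the second case. Now run the algorithm on $|\alpha+\beta-n/2|$, which does not depend on $R$. Except with probability $2(T+1)2^{-n/4}$, its queries and its output all fall under the third case. Then the run on $f_R$ is the same, and the output is not optimal. □

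## 5. The Elitist Schema Algorithm

Let $\mathcal S$ be a family of subsets of $V$ which contains all singletons and is closed under taking subsets. It describes what is known about the factorization. If nothing is known except a bound on the order, $\mathcal S$ consists of all sets up to that size. Let $w$ be the largest size of a set in $\mathcal S$.

The *Elitist Schema Algorithm* **ESA** stores one point $z_H\in H$ for each schema $H$ whose fixed set belongs to $\mathcal S$. The population size is

$$N=\sum_{s\in\mathcal S}q^{|s|}. \tag{10}$$

The schema of order zero is the whole search space. Its point is the *result* of the algorithm. If $H$ fixes $v$, let $H-v$ be the schema obtained by freeing $v$.

**ESA$_{\mathcal S}$**

- **STEP 0:** Set $t\Leftarrow1$. Choose each $z_H\in H$ arbitrarily.
- **STEP 1:** [Specialization] Go through the schemata $H$ in increasing order. For each variable $v$ fixed by $H$, let $y$ be $z_{H-v}$ with position $v$ set to the value prescribed by $H$. Set $z_H\Leftarrow \mathrm{DX}(z_H,y)$.
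- **STEP 2:** [Generalization] Go through the schemata $H$ in decreasing order. For each variable $v$ fixed by $H$, set $z_{H-v}\Leftarrow\mathrm{DX}(z_{H-v},z_H)$.
- **STEP 3:** If $t=n$, return the result. Otherwise set $t\Leftarrow t+1$ and go to STEP 1.

Both parents of a new $z_H$ lie in $H$. Therefore $z_H$ never leaves $H$.

Storing one elite per niche is familiar from MAP-Elites (Mouret & Clune 2015). Working on all small sets, in order to avoid choosing a tree, is the idea behind the recognition of partial $k$-trees (Arnborg et al. 1987) and behind consistency algorithms (Dalmau et al. 2002). Those algorithms inspect the graph or the constraints. In ESA their role is taken by DX.

### 5.1. Convergence

THEOREM 2 (CONVERGENCE) *Let $f$ have an ordinal factorization of height $h$ whose sets belong to $\mathcal S$. Then from the end of generation $h$ on, the result of ESA is a global optimum. The first $h$ generations use at most*

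$$4whNn\,(2+\lceil\log_2n\rceil) \tag{11}$$

*comparisons.*

**Proof:** Let $x^*$ and $H_i$ be as in Equation 6. Define

$$H_i^+=\{x:x_{s_i}=x^*_{s_i}\}\subseteq H_i.$$

Call a string $z$ *$i$-optimal* if $z\in H_i$ and $z\succeq_{e_i}x$ for all $x\in H_i$. For members of $H_i$ this depends only on $z_{e_i}$. Theorem 1, applied to $H_i$ and $e_i$, gives two facts.

- (A) If both parents lie in $H_i$ and one is $i$-optimal, then the offspring is $i$-optimal.
- (B) If $K\subseteq H_i$ is a stored schema and $z_K$ is $i$-optimal, then $z_K$ remains $i$-optimal.

The next lemma assembles a block from the blocks below it.

**Lemma 2:** *If $z\in H_i^+$ is $j$-optimal for every child $j$ of $i$, then $z$ is $i$-optimal.*

**Proof:** Start from $x^*$ and overwrite the sets $e_j$ of the children, one at a time, by $z_{e_j}$. By Lemma 1 these sets are disjoint from $s_i$. All intermediate strings therefore lie in $H_i^+$. Since $c_j\subseteq s_i$, they lie in $H_j$ for every child $j$. As $z$ is $j$-optimal, no step lowers the fitness.

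The set $e_i$ is the union of $b_i$ and the sets $e_j$, and $z$ agrees with $x^*$ on $b_i$. Hence the final string is $x^*[z_{e_i}]$, and it is a global optimum. This gives $f(x^*[z_{e_i}])\ge f(x^*[x_{e_i}])$ for all $x\in H_i$, which means $z\succeq_{e_i}x$. □

Let $h_i$ be the height of the subtree of $i$, so that leaves have $h_i=1$. We prove the following by induction on $t$:

$$h_i\le t\ \Longrightarrow\ z_{H_i}\text{ is $i$-optimal at the end of generation }t. \tag{12}$$

For $t=0$ there is nothing to show. Let $h_i\le t$ and let $j$ be a child of $i$. By induction $z_{H_j}$ is $j$-optimal when generation $t$ begins. Fix the variables of $s_i\setminus c_j$ one at a time to their values in $x^*$. This gives a chain of stored schemata

$$H_j=K_0\supset K_1\supset\dots\supset K_r=H_i^+ .$$

STEP 1 treats them in this order. Suppose that $z_{K_{a-1}}$ is $j$-optimal when $K_a$ is reached. The string $y$ formed from it lies in $K_a\subseteq H_j$. It is unchanged on $e_j$, because $s_i\cap e_j=\emptyset$. So $y$ is $j$-optimal. By (A) and (B), $z_{K_a}$ becomes $j$-optimal and remains so.

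After STEP 1, the point $z_{H_i^+}$ is therefore $j$-optimal for all children $j$ simultaneously. By Lemma 2 it is $i$-optimal. This includes the case that $i$ is a leaf.

Now free the variables of $b_i$ one at a time. This gives a chain of stored schemata from $H_i^+$ to $H_i$, all contained in $H_i$. STEP 2 treats them in this order. By (A) and (B), $i$-optimality passes along the chain to $z_{H_i}$. This proves (12).

For the root, $H_1$ is the whole search space and $e_1=V$. A 1-optimal string is a global optimum, and (B) preserves it. A generation calls DX at most $2wN$ times, so Theorem 1 gives the bound (11). □

Fact (B) explains why the many schemata which do not belong to the factorization do no harm. Their points are recombined with the useful ones, but they cannot destroy a block.

### 5.2. Hidden Factorizations

If $\mathcal S$ consists of all sets of at most $w$ variables, then $N=\sum_{j\le w}\binom njq^j$. Each call of DX and each comparison needs $O(n)$ further operations. With $h\le n$ we obtain from Theorem 2 and Section 3 the main result.

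THEOREM 3 *Let $q$ and $w$ be fixed. Given only $n$, $w$ and access to comparisons, ESA finds a global optimum of every function with an ordinal factorization of order at most $w$. It uses $O(n^{w+2}\log n)$ comparisons and $O(n^{w+3}\log n)$ operations. This holds in particular for*

- *every strictly increasing transformation of an ADF of treewidth at most $w-1$, with arbitrary real values,*
- *every nested function (7) of order at most $w$,*
- *every hierarchical function of Proposition 2.*

The numbering of the variables plays no role, and their number of neighbors is not restricted. For balanced hierarchies $h=O(\log n)$, so the optimum appears after $O(n^{w+1}\log^2n)$ comparisons. For an Ising system on a square grid with unknown layout and unknown couplings, $w=O(\sqrt n)$ gives the bound $2^{O(\sqrt n\log n)}$.

**Remark:** The order need not be known. Run ESA for $w=1,2,\dots$ and keep the best result. The optimum then appears within the bounds of Theorem 3 for the true order.

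**Remark:** Hidden constraints are also covered. Rank the points first by the number of violated constraints and then by the value of an ADF. This is the ranking of an ADF with a sufficiently large penalty. If the joint graph of terms and constraints has treewidth at most $w-1$, ESA finds an optimal legal point whenever a legal point exists. No legal starting point is required.

## 6. Lower Bounds

In this section algorithms may be randomized, may see the function values, and may use unlimited computation.

### 6.1. The Number of Schemata

Let $\mathcal F(\mathcal S)$ be the class of functions which have an ordinal factorization with sets from $\mathcal S$. Put

$$M=\sum_{s\in\mathcal S}(q-1)^{|s|}. \tag{13}$$

THEOREM 4 *For every algorithm there is a function in $\mathcal F(\mathcal S)$ on which the expected number of evaluations, up to the first evaluation of an optimum, is at least $(M+1)/2$.*

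**Proof:** We use the needle argument of Droste et al. (2006). Let 0 be one of the symbols, and let $-g(x)$ be the number of nonzero positions of $x$. There are $M$ strings $u$ whose set $s$ of nonzero positions belongs to $\mathcal S$. For each of them let $g_u(u)=1$ and $g_u(x)=g(x)$ for $x\ne u$.

Let $v\notin s$. In every context $g_u$ strictly prefers $x_v=0$, and all other values of $x_v$ are tied. So $\{v\}$ is autonomous in the whole space. Take $s$ as the root and the remaining singletons as its children. If $s$ is empty, take any singleton as the root. This is an ordinal factorization, so $g_u\in\mathcal F(\mathcal S)$.

Fix the random choices of the algorithm. Its run on $g_u$ coincides with its run on $g$ until $u$ is evaluated. In the run on $g$, the $M$ strings $u$ are first evaluated at distinct times or never. The mean of these times is at least $(M+1)/2$. Averaging over the random choices completes the proof. □

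Since $\mathcal S$ is closed under taking subsets, $2^w\le M$. Therefore

$$M\le N\le 2^wM\le M^2. \tag{14}$$

Theorems 2 and 4 now give a complete criterion: *A sequence of classes $\mathcal F(\mathcal S)$ can be optimized with polynomially many evaluations if and only if the number $N$ of schemata is polynomial. In that case ESA does it deterministically, in polynomial time, and from comparisons alone.*

For a hidden factorization of fixed order $w$, the complexity lies between $\Omega(n^w)$ and $O(n^{w+2}\log n)$.

### 6.2. The Selected Distribution

The program behind FDA is to reproduce the distribution of the selected points. For the class solved by ESA this is impossible, already at order one.

Two distributions are considered. The Boltzmann distribution with basis 8 is proportional to $8^{f(x)}$. The distribution $p_t$ arises from the uniform one by $t$ rounds of exact truncation selection. Each round keeps the best fraction $\tau$ of the probability mass, with ties broken arbitrarily.

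THEOREM 5 *Let $n$ be even and $0<\tau<1$. Let $t$ be the least integer with $\tau^t\le2^{-n/2}$. For every algorithm which makes at most $T$ evaluations and outputs a binary string, there is a function with an ordinal factorization of order one such that the distribution of the output has total variation distance at least*

$$1-(T+1)e^{-n/400}-2^{-0.045n}/\tau \tag{15}$$

*both from $p_t$ and from the Boltzmann distribution with basis 8.*

**Proof:** For a set $R$ of size $n/2$, with $\alpha$ and $\beta$ as in Section 4.1, let

$$f_R(x)=\alpha+\beta+0.9\max\{0,\ \alpha-\beta-n/20\}.$$

This function is strictly increasing in each variable. So all singletons are autonomous and form an ordinal factorization of order one. Call $x$ *plain* if $\alpha-\beta\le n/20$. On plain strings $f_R$ equals the number of ones.

All $2^{n/2}$ strings with $\alpha=n/2$ have $f_R\ge0.905n$. Put $W=8^{0.905n}$. Since $\log_29<3.17$,

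$$\sum_{x\text{ plain}}8^{f_R(x)}\le 9^n\le 2^{0.455n}\,W. \tag{16}$$

The sum over all strings is at least $2^{n/2}W$. Hence the plain strings have Boltzmann probability at most $2^{-0.045n}$.

By the choice of $t$, the distribution $p_t$ is supported on strings with $f_R\ge0.905n$. It gives each string probability at most $2^{-n}\tau^{-t}<2^{-n/2}/\tau$. By (16), at most $2^{0.455n}$ strings of the support are plain. Their total probability is at most $2^{-0.045n}/\tau$.

Now choose $R$ at random. For a fixed string, $\alpha$ is the sum of $n/2$ of its bits drawn without replacement. The string fails to be plain exactly if $\alpha$ exceeds its mean by more than $n/40$. A sum of $m$ such draws exceeds its mean by $\delta$ with probability at most $e^{-2\delta^2/m}$ (Hoeffding 1963). Here this is $e^{-n/400}$.

Run the algorithm on the function which counts ones. With probability at least $1-(T+1)e^{-n/400}$, all queries and the output are plain. In that event the run on $f_R$ is the same. So for some $R$ the output on $f_R$ is plain with at least this probability. Comparing the probabilities of the plain strings gives (15). □

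On the ordinal class, optimization is thus polynomial while the simulation of exact selection is exponential.

## 7. Conclusion

The running intersection property was introduced into evolutionary optimization as a condition for factorizing a distribution. We have shown that it makes optimization efficient without any distribution. It suffices that the ranking of each block is independent of its context once the separator has its optimal values. The blocks need not be known, the function need not be additive, and its values need not be observed.

This gives the building block hypothesis a provable form. A building block is an autonomous set together with the schema in which it is autonomous. The schema must have low order, but the block itself may be arbitrarily long. DX combines blocks without disruption, and ESA completes one level of the hidden tree in each generation.

ESA is a theoretical algorithm, and its population is large. Three questions remain open.

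First, a factor $n^2\log n$ separates the upper and lower bounds for fixed order.

Second, the functions in Theorem 4 are not ADFs of small treewidth. We have not determined whether such ADFs can be optimized from comparisons in time $C(w)\,n^{O(1)}$. By Theorem 4, such an algorithm would have to use more than an ordinal factorization.

Third, autonomy is assumed to hold exactly. An approximate version would be the ordinal counterpart of running FDA with an approximate factorization.

## References

Arnborg, S. & Corneil, D.G. & Proskurowski, A. (1987). Complexity of Finding Embeddings in a k-Tree. *SIAM Journal on Algebraic and Discrete Methods*, 8:277–284.

Bacchus, F. & Grove, A. (1995). Graphical Models for Preference and Utility. *Proc. UAI 1995*.

Bertelè, U. & Brioschi, F. (1972). *Nonserial Dynamic Programming.* New York: Academic Press.

Chicano, F. & Ochoa, G. & Whitley, D. & Tinós, R. (2022). Dynastic Potential Crossover Operator. *Evolutionary Computation*, 30. arXiv:2402.03918.

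Cohen-Addad, V. et al. (2025). Combinatorial Optimization using Comparison Oracles. arXiv:2511.15142.

Dalmau, V. & Kolaitis, P.G. & Vardi, M.Y. (2002). Constraint Satisfaction, Bounded Treewidth, and Finite-Variable Logics. *Proc. CP 2002*.

de Jong, E.D. & Watson, R.A. & Thierens, D. (2005). On the Complexity of Hierarchical Problem Solving. *Proc. GECCO 2005*.

Droste, S. & Jansen, T. & Wegener, I. (2006). Upper and Lower Bounds for Randomized Search Heuristics in Black-Box Optimization. *Theory of Computing Systems*, 39:525–544.

Gabow, H.N. (2000). Path-Based Depth-First Search for Strong and Biconnected Components. *Information Processing Letters*, 74:107–114.

Heckendorn, R.B. & Wright, A.H. (2004). Efficient Linkage Discovery by Limited Probing. *Evolutionary Computation*, 12:517–545.

Hoeffding, W. (1963). Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, 58:13–30.

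Holland, J. (1992). *Adaptation in Natural and Artificial Systems.* Cambridge: MIT Press.

Kane, D.M. & Lovett, S. & Moran, S. & Zhang, J. (2017). Active Classification with Comparison Queries. *Proc. FOCS 2017*.

Kaznatcheev, A. & Volgering, W. (2026). All Ascents Exponential from Valued Constraint Graphs of Pathwidth Three. arXiv:2601.16156.

Keeney, R.L. & Raiffa, H. (1976). *Decisions with Multiple Objectives.* New York: Wiley.

Komarnicki, M.M. et al. (2023). Incremental Recursive Ranking Grouping for Large Scale Global Optimization. *IEEE Transactions on Evolutionary Computation*, 27. arXiv:2206.04168.

Mitten, L.G. (1964). Composition Principles for Synthesis of Optimal Multistage Processes. *Operations Research*, 12:610–619.

Mouret, J.-B. & Clune, J. (2015). Illuminating Search Spaces by Mapping Elites. arXiv:1504.04909.

Mühlenbein, H. & Mahnig, Th. & Ochoa Rodriguez, A. (1999). Schemata, Distributions and Graphical Models in Evolutionary Optimization. *Journal of Heuristics*, 5:215–247.

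Munetomo, M. & Goldberg, D.E. (1999). Linkage Identification by Non-monotonicity Detection for Overlapping Functions. *Evolutionary Computation*, 7:377–398.

Pelikan, M. & Goldberg, D.E. (2001). Escaping Hierarchical Traps with Competent Genetic Algorithms. *Proc. GECCO 2001*.

Przewozniczek, M.W. & Tinós, R. & Frej, B. & Komarnicki, M.M. (2022). On Turning Black- into Dark Gray-Optimization with the Direct Empirical Linkage Discovery and Partition Crossover. *Proc. GECCO 2022*.

Przewozniczek, M.W. & Chicano, F. & Tinós, R. & Nalepa, J. & Ruszczak, B. & Wijata, A.M. (2025). On Revealing the Hidden Problem Structure in Real-World and Theoretical Problems Using Walsh Coefficient Influence. *Proc. GECCO 2025*. arXiv:2504.13949.

Streeter, M.J. (2004). Upper Bounds on the Time and Space Complexity of Optimizing Additively Separable Functions. *Proc. GECCO 2004*.

Thierens, D. & Bosman, P.A.N. (2011). Optimal Mixing Evolutionary Algorithms. *Proc. GECCO 2011*.

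Tinós, R. & Whitley, D. & Chicano, F. (2015). Partition Crossover for Pseudo-Boolean Optimization. *Proc. FOGA XIII*.

Watson, R.A. & Hornby, G.S. & Pollack, J.B. (1998). Modeling Building-Block Interdependency. *Proc. PPSN V*.

Wright, A.H. & Pulavarty, S. (2005). On the Convergence of an Estimation of Distribution Algorithm Based on Linkage Discovery and Factorization. *Proc. GECCO 2005*.

Yu, T.-L. & Chang, C.-H. & Chen, Y.-p. (2025). The Working Principles of Model-Based GAs Fall within the PAC Framework: A Mathematical Theory of Problem Decomposition. arXiv:2501.10777.

Zhang, Q. (2004). On the Convergence of a Factorized Distribution Algorithm with Truncation Selection. *Complexity*, 9(4):17–23.
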